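\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\A}{\mathbb{A}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title[Deciding overshoot and settling in time-delay loops]{Deciding overshoot and settling in time-delay feedback loops with algebraic data, under Schanuel's conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The method of steps gives the setpoint response of a time-delay loop on any bounded interval, but overshoot and settling specifications concern all future times. Without delay, questions of this kind contain the Continuous Skolem Problem, which is not known to be decidable even under Schanuel's conjecture. We show that a delay removes the obstruction. Assuming that conjecture, overshoot, settling by a given time and monotonicity are decidable for single loops of every order with algebraic coefficients and a positive algebraic delay. The rational part of the loop need only be non-constant, with high-frequency gain of modulus less than one. Under the same conjecture, the Skolem and Positivity problems are decidable for retarded systems with algebraic data and any number of delays, if no non-real characteristic root is algebraic. Without any conjecture, for every delay outside a countable set, the single-loop questions are decidable from approximations of the delay when the open-loop poles are rational.
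\end{abstract}

\maketitle

\section{Introduction}
A controller is often tuned by the shape of the response to a setpoint change. The controlled variable should not pass the new setpoint, and it should enter a narrow band by a given time and stay there. The rules of Chien, Hrones and Reswick \cite{CHR} pursue this goal empirically. To put it on an exact footing for delayed loops of any order, Martelli \cite{Mar} solved the closed-loop equation by the method of steps and obtained an explicit exponential polynomial on each delay interval. G\"ulg\"on\"ul \cite{G1,G2} has recently studied the fastest non-overshooting or monotone PI tunings for the pure delay and for the first-order plant.

A formula for each interval does not yet tell whether a tuning meets such a specification. The response may touch a bound without crossing it, and there are infinitely many intervals to examine. Exponential stability reduces the question to a bounded interval when the forbidden region stays away from the equilibrium \cite{Feng}, but for zero overshoot the equilibrium lies on the boundary of that region. Classical oscillation theory \cite{GL} tells whether all solutions oscillate, whereas we need the sign of one given solution.

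Without delay this is a well-known difficulty. The Continuous Skolem Problem \cite{Bell} asks whether a solution of a linear ordinary differential equation with constant coefficients and algebraic data has a zero in a given interval. Chonev, Ouaknine and Worrell \cite{COW1} proved that the case of a bounded interval is decidable under Schanuel's conjecture; see also \cite{MW}. They reduced the unbounded case to the bounded one when there is one rationally independent frequency, or two with simple roots. They also showed that a general procedure would compute the Diophantine approximation types of all real algebraic numbers. The existence of infinitely many zeros is decidable up to order 7 and meets a similar obstacle at higher order \cite{COW2}. Decision procedures for linear recurrences have recently been announced \cite{LRS}. For differential equations of arbitrary order on a half-line we know of none, even under Schanuel's conjecture.

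One would expect a delay, with its infinitely many modes, to make matters worse. The aim of this paper is to show that, under the same conjecture, it makes the problem decidable at every order.

We consider a unity feedback loop with open-loop transfer function $R(s)e^{-\theta s}$, where $R=Q/P$. For a PID controller, $R$ is $k+k_i/s+k_ds$ times the rational part of the process. The response $y(t)$ to a unit setpoint step from rest has the Laplace transform
\begin{equation}\label{eq:loop}
Y(s)=\frac{Q(s)e^{-\theta s}}{s\,\Delta(s)},\qquad \Delta(s)=P(s)+Q(s)e^{-\theta s}.
\end{equation}
We call the loop \emph{admissible} if
\begin{itemize}
\item[-] $P$ and $Q$ are coprime polynomials with real algebraic coefficients;
\item[-] $R$ is proper and not constant;
\item[-] the high-frequency gain $\rho=R(\infty)$ satisfies $|\rho|<1$.
\end{itemize}
The last condition is necessary for exponential stability, but stability is not assumed. Complex poles, multiple poles and neutral loops ($\rho\neq0$) are allowed.

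Schanuel's conjecture states that, if $x_1,\dots,x_n\in\mathbb C$ are linearly independent over $\Q$, then $\Q(x_1,\dots,x_n,e^{x_1},\dots,e^{x_n})$ has transcendence degree at least $n$.

We shall use the method of steps for small times and the poles for large times. The largest real pole $\sigma$ of a signal's transform settles the behaviour of its sign at infinity, provided that
\begin{enumerate}
\item $\sigma$ is not the rightmost abscissa at which high-frequency poles accumulate;
\item no non-real pole has real part exactly $\sigma$.
\end{enumerate}
For ordinary differential equations the second condition often fails, and the Diophantine difficulties come from these cases. In the next Section we derive both conditions from Schanuel's conjecture for admissible loops with a positive algebraic delay.

\section{Main results}
\subsection{Statements}
All signals are taken right-continuous. A real signal $v$ on $[0,\infty)$ \emph{oscillates} if it takes both signs on every half-line. The \emph{sign problem} for $v$ consists of two tasks.
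\begin{itemize}
\item[(a)] Given an interval $I\subset[0,\infty)$, bounded or not, whose finite endpoints are algebraic, decide which of $v>0$, $v\geq0$, $v<0$, $v\leq0$ hold throughout $I$.
\item[(b)] Decide whether $v$ oscillates. If it does not, compute a time $T$ and a sign ($+$, $-$ or $0$) that $v$ keeps on $[T,\infty)$.
\end{itemize}
For continuous $v$, task (a) also decides whether $v$ has a zero in $I$, and task (b) whether it has arbitrarily large zeros.

A \emph{mask} is a function with finitely many breakpoints, all algebraic, which on each piece is a finite sum of terms $ct^ke^{rt}$ with $c,r$ real algebraic.

\begin{theorem}\label{th:loop}
Assume Schanuel's conjecture. There is an algorithm which, given an admissible loop of any order, an algebraic delay $\theta>0$ and a mask $\varphi$, solves the sign problem for $y-\varphi$ and decides whether $y$ is nondecreasing. In particular, for algebraic $\delta,\varepsilon,T\geq0$, it decides the deadbeat specification
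\begin{equation}\label{eq:spec}
y(t)\leq 1+\delta\ \text{ for all } t\geq0,\qquad |y(t)-1|\leq\varepsilon\ \text{ for all } t\geq T.
\end{equation}
\end{theorem}

Theorem \ref{th:loop} follows from a result on several delays, which need not be commensurate. Let $\A$ be the field of algebraic numbers and $\mathbb E$ the ring of finite sums $\sum ce^{\gamma}$ with $c,\gamma\in\A$. Consider a signal $v$ with transform
\begin{equation}\label{eq:gen}
V=\frac ND,\qquad D(s)=\sum_{j=0}^{J}P_j(s)e^{-h_js},\qquad N(s)=\sum_{l=0}^{L}Q_l(s)e^{-g_ls},
\end{equation}
where
\begin{itemize}
\item[-] $0=h_0<\dots<h_J$ and the distinct numbers $g_l\geq0$ are algebraic;
\item[-] the $P_j\ne0$ have real algebraic coefficients and degree at most $n$, and $P_0$ is monic of degree $n$;
\item[-] the $Q_l$ have real coefficients in $\mathbb E$ and degree less than $n$.
\end{itemize}
Fix a basis $\tau=(\tau_1,\dots,\tau_d)$ of the additive group generated by the $h_j$ and $g_l$, and put $e^{-\tau s}=(e^{-\tau_1s},\dots,e^{-\tau_ds})$. Then
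\[
D(s)=\sum_{k=0}^{n}s^kD_k(e^{-\tau s}),\qquad N(s)=\sum_{k=0}^{n-1}s^kN_k(e^{-\tau s})
\]
with Laurent polynomials $D_k(Z)$, $N_k(Z)$ in $d$ variables. We also regard $D$ as the element $\sum S^kD_k(Z)$ of $\A[S,Z^{\pm1}]$. Let $\sigma_e\geq-\infty$ be the supremum of the real parts of the zeros of $D_n(e^{-\tau s})$. Our assumptions are:
\begin{itemize}
\item[(A1)] $V$ has no pole at a non-real algebraic number;
\item[(A2)] $D_0,\dots,D_n$ have no common factor other than monomials;
\item[(A3)] $\sigma_e<0$.
\end{itemize}
By the Lindemann--Weierstrass theorem, the non-zero algebraic zeros of $D$ are the non-zero common roots of $P_0,\dots,P_J$. Thus (A1) excludes an embedded oscillating ordinary differential equation. Likewise (A2) excludes an embedded pure difference equation. Condition (A3) is the usual stability of the difference operator. For retarded equations $D_n=1$, so (A2) and (A3) are automatic.

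\begin{theorem}\label{th:gen}
Assume Schanuel's conjecture. There is an algorithm that solves the sign problem for every signal \eqref{eq:gen} satisfying {\rm(A1)--(A3)}.
\end{theorem}

\begin{corollary}
Assume Schanuel's conjecture. Consider $\dot x(t)=\sum_{j}A_jx(t-h_j)$ with real algebraic matrices and algebraic delays $h_j\ge0$. Let the initial function be piecewise a real exponential polynomial, with algebraic coefficients, exponents and breakpoints. If $\det(sI-\sum_jA_je^{-h_js})$ has no non-real algebraic zero, then the sign problem for $c^{\top}x$ is solvable for every real algebraic vector $c$. In particular the Skolem and Positivity problems for such systems are decidable in every dimension.
\end{corollary}

The conjecture is used only to prove that the algorithm stops. Every answer it returns is correct unconditionally. For almost every delay the conjecture can be avoided.

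\begin{theorem}[unconditional]\label{th:generic}
There are a countable set $C$ and an algorithm with the following property. Let $\theta>0$, $\theta\notin C$, be supplied through arbitrarily accurate rational approximations. Take any admissible loop, and let $v=y-c$ with $c$ real algebraic, or $v=y'$ if $\rho=0$. Then the algorithm solves task {\rm(b)} for $v$. If the roots of $P$ are rational, it also solves task {\rm(a)}, and so decides \eqref{eq:spec} and whether $y$ is nondecreasing.
\end{theorem}

The set $C$ contains $\A$, so Theorems \ref{th:loop} and \ref{th:generic} cover different delays. The tools used below are proved in Appendices A and B, and Theorem \ref{th:generic} is proved in Appendix C.

\subsection{Separation of the roots}
The following lemma is the central step. For one delay, its second part is close to Marker's work \cite{Marker} on the algebraic independence, under Schanuel's conjecture, of zeros of $p(s,e^s)$.

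\begin{lemma}\label{lem:sep}
Assume Schanuel's conjecture, {\rm(A2)} and {\rm(A3)}. If $\sigma$ is a real zero of $D$, then
\begin{enumerate}
\item $\sigma\neq\sigma_e$;
\item no non-real transcendental zero of $D$ has real part $\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write the algebraic group $\Gamma=\mathbb C\times(\mathbb C^*)^d$ additively, and let $\eta(s)=(s,e^{-\tau s})$. This is a homomorphism $\mathbb C\to\Gamma$. The irreducible components of the hypersurface $\{D=0\}\subset\Gamma$ are defined over $\A$ and have dimension $d$. For $s\neq0$ the numbers $-\tau_is$ are linearly independent over $\Q$. By the conjecture, $\eta(s)$ then has transcendence degree at least $d$.

(1) Suppose $\sigma=\sigma_e$. Then $\sigma\neq0$ by (A3). By the Tarski--Seidenberg theorem the set
\[
\{(|z_1|,\dots,|z_d|): z\in(\mathbb C^*)^d,\ D_n(z)=0\}
\]
is described by sign conditions on finitely many non-zero polynomials with real algebraic coefficients. By Lemma \ref{lem:chain} it contains $e^{-\tau\sigma}$, but it contains no $e^{-\tau\sigma'}$ with $\sigma'>\sigma$. Hence one of these polynomials, say $B(Z)$, vanishes at $e^{-\tau\sigma}$. Some irreducible factor $F$ of $D$ vanishes at $\eta(\sigma)$. By (A2) it involves $S$, so it is coprime to $B$. Thus $\eta(\sigma)$ has transcendence degree at most $d-1$, a contradiction.

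(2) Let $\lambda$ be a non-real transcendental zero with $\re\lambda=\sigma$.

\emph{Case $\sigma\neq0$.} The number $\bar\lambda=2\sigma-\lambda$ is also a zero. Choose components $W_1,W_2,W_3$ of $\{D=0\}$ containing $\eta(\sigma),\eta(\lambda),\eta(\bar\lambda)$ respectively. Since $\sigma$ and $\lambda$ are linearly independent over $\mathbb R$, the $2d$ numbers $-\tau_i\sigma$, $-\tau_i\lambda$ are linearly independent over $\Q$. By the conjecture, $(\eta(\sigma),\eta(\lambda))$ has transcendence degree at least $2d$. It is therefore a generic point over $\A$ of the irreducible variety $W_1\times W_2$. The algebraic relation $2\eta(\sigma)-\eta(\lambda)\in W_3$ must then hold on the whole variety:
\[
2p-q\in W_3\qquad\text{for all }p\in W_1,\ q\in W_2 .
\]
Doubling is a finite morphism of $\Gamma$, so the image $W'$ of $W_1$ under doubling is an irreducible hypersurface. It follows that $W'-q=W_3$ for every $q\in W_2$.

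Hence all differences of points of $W_2$ lie in the stabilizer of $W_3$, which is an algebraic subgroup of dimension at most $d$. So $W_2$ is a coset of a connected algebraic subgroup of codimension one. Such a subgroup is the product of a subgroup of the first factor and a subtorus. Therefore $W_2=\{S=c\}$ or $W_2=\{Z^m=c\}$, with $c\in\A$ and $m\in\mathbb Z^d\setminus\{0\}$. In the first case $\lambda$ is algebraic. In the second $Z^m-c$ divides $D$, contrary to (A2).

\emph{Case $\sigma=0$.} The point $\eta(\lambda)$ is generic on $\{F=0\}$ for some irreducible factor $F$ of $D$. Since $\bar\lambda=-\lambda$, the polynomial $\bar F(-S,Z^{-1})$, with conjugated coefficients, vanishes there too. It is therefore divisible by $F$. So the zero set of $f(s)=F(\eta(s))$ is invariant under $s\mapsto-\bar s$.

By (A3) and Lemma \ref{lem:tail}, $f$ has finitely many zeros with $\re s\geq0$, and hence finitely many altogether. By Hadamard's factorization theorem $f$ is a polynomial times one exponential. Then $F$ is a monomial times an element of $\A[S]$, and $\lambda$ is algebraic, a contradiction.
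\end{proof}

\subsection{The decision procedure}
We use Landau's theorem \cite[Ch.~II, Theorem 5b]{Wid}: if $v$ is eventually nonnegative and its Laplace integral has a finite abscissa of convergence, then that real point is a singularity of the transform. Its use to force oscillation is classical \cite{GL}.

\begin{proof}[Proof of Theorem \ref{th:gen}]
We may assume $N\neq0$.

\emph{Step 1: bounded intervals.} For large $\re s$,
\[
V=\frac N{P_0}\sum_{k\geq0}\Bigl(-\sum_{j\geq1}\frac{P_j}{P_0}e^{-h_js}\Bigr)^k=\sum_hU_h(s)e^{-hs}.
\]
Here $h$ runs through a locally finite set of nonnegative algebraic numbers, and $U_h$ is strictly proper, with a power of $P_0$ as denominator. If $u_h$ is the inverse transform of $U_h$, then
\begin{equation}\label{eq:steps}
v(t)=\sum_{h\leq t}u_h(t-h).
\end{equation}
This is the method of steps \cite{BC,Mar}. The expression in parentheses is the transform of a measure whose total variation with weight $e^{-bt}$ is less than one for large $b$. So $v$ is exponentially bounded.

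Between consecutive values of $h$, \eqref{eq:steps} is an explicit element of the ring $\mathcal E$ of Appendix A. Lemma \ref{lem:iso} therefore solves (a) for bounded $I$. For unbounded $I$, task (a) follows from (b): either $v$ oscillates and all four statements are false, or only a bounded interval is left to examine. It remains to solve (b).

\emph{Step 2: lowest terms.} Compute a greatest common divisor $G$ of $N$ and $D$ in the ring of Appendix A. Since $G$ divides $D$, we can normalize it to have algebraic coefficients, smallest delay zero and a monic undelayed part $G^0$. Conjugation fixes $N$ and $D$, hence also $G$.

The undelayed parts satisfy $P_0=G^0\,(D/G)^0$. Their degrees add up to $n$, and so do the degrees of $G$ and $D/G$ in $S$. Hence $(D/G)^0$ has the full degree of $D/G$, and the reduced fraction again has the form \eqref{eq:gen}. We keep the same $\tau$. Condition (A1) concerns only $V$, while (A2) and (A3) pass to divisors of $D$. We may thus assume $N$ and $D$ coprime.

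If now $J=0$, then for $t\geq\max g_l$ the signal is the sum of the residues of $V(s)e^{st}$. By (A1) this is a finite sum of terms $ct^ke^{rt}$ with $r$ real algebraic and $c\in\mathbb E$. We can test each $c$ for zero and find the leading term, if there is one. This solves (b). From now on $J\geq1$, so $D$ has infinitely many zeros by Hadamard's theorem.

\emph{Step 3: the largest real pole.} Let $\Lambda$ be the set of zeros of $D$ that are real or algebraic. The algebraic zeros are found among $0$ and the common roots of the $P_j$. The real zeros lie in a computable interval, because $P_0$ dominates $D$ as $s\to+\infty$ and $P_Je^{-h_Js}$ dominates as $s\to-\infty$. Lemma \ref{lem:iso} locates them. So $\Lambda$ is finite and known, with multiplicities.

At an algebraic point the order of $V$ is computed exactly. At a transcendental zero of $D$ we have $N\neq0$ by Lemma \ref{lem:coprime}, so it is a pole of $V$ of the same order. For the real ones we confirm this by evaluating $N$. We obtain the largest real pole $\sigma$ of $V$ and its order. If there is no real pole, put $\sigma=-\infty$.

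\emph{Step 4: two searches.} Run the following searches in parallel.
\begin{itemize}
\item[(I)] Look for a closed disc in $\re s>\sigma$ that has a zero of $D$ in its interior and contains no zero of $N$.
\item[(II)] If $\sigma$ is finite, look for a rational $a$ with $\sigma_e<a<\sigma$ such that $D$ has no zero on the line $\re s=a$, no real zero in $[a,\sigma)$, and no zero outside $\Lambda$ in $\re s>a$.
\end{itemize}
A success is recognized in finite time by numerical evaluation and the argument principle. In (II), Lemma \ref{lem:tail} confines the zeros to a bounded region, and their number is compared with the total multiplicity of the points of $\Lambda$ there.

If (I) succeeds, $V$ has a pole to the right of $\sigma$. The abscissa of convergence is then finite and greater than every real pole. By Landau's theorem neither $v$ nor $-v$ is eventually nonnegative, so $v$ oscillates.

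If (II) succeeds, then by (A1) $\sigma$ is the only pole in $\re s\geq a$. Lemma \ref{lem:tail} gives a constant $K$ with
\[
|v(t)-p(t)e^{\sigma t}|\leq Ke^{at}\qquad(t\geq0),
\]
where $p(t)e^{\sigma t}$ is the residue at $\sigma$. The polynomial $p$ is real and non-zero, and its degree is known from Step 3. Its coefficients are contour integrals, computable to any accuracy. We can therefore compute a time after which $v$ has the sign of the leading coefficient of $p$.

\emph{Step 5: termination.} Suppose (I) never succeeds. Since $N$ does not vanish at zeros of $D$ outside $\Lambda$, none of these zeros has real part greater than $\sigma$. There are infinitely many of them, so $\sigma$ is finite. Moreover $\sigma_e\leq\sigma$ by Lemma \ref{lem:chain}. By Lemma \ref{lem:sep}, $\sigma_e<\sigma$ and no zero outside $\Lambda$ has real part $\sigma$. Each half-plane $\re s\geq a$ with $a>\sigma_e$ contains finitely many zeros, by Lemma \ref{lem:tail}. Hence every rational $a<\sigma$ close enough to $\sigma$ satisfies (II).
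\end{proof}

\begin{proof}[Proof of Theorem \ref{th:loop}]
Take $P$ monic. The transform of a mask is a finite sum of terms $e^{-gs}U(s)$, where $U$ is strictly proper, with real algebraic poles and coefficients in $\mathbb E$. So $y-\varphi$ has the form \eqref{eq:gen} with $D=\Pi\Delta$, where the polynomial $\Pi$ has only real roots.

Since $P$ and $Q$ are coprime, $\Delta$ has no non-zero algebraic zero, and (A1) holds. A non-monomial common factor of the $D_k$ would vanish at a point of $(\mathbb C^*)^d$. This would give $P+cQ\equiv0$ for some $c\neq0$, and $R$ would be constant. So (A2) holds. Finally $D_n(e^{-\tau s})=1+\rho e^{-\theta s}$, so $\sigma_e=\theta^{-1}\ln|\rho|<0$. Theorem \ref{th:gen} applies.

By \eqref{eq:steps}, the jumps of $y$ at $\theta$ and $2\theta$ are $\rho$ and $-\rho^2$. If $\rho\neq0$, then $y$ is not nondecreasing. If $\rho=0$, then $y$ is continuous and piecewise analytic. Its right derivative has the transform $Qe^{-\theta s}/\Delta$, to which Theorem \ref{th:gen} applies in the same way.
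\end{proof}

\begin{proof}[Proof of the Corollary]
If $\psi$ is the initial function, the transform of $c^\top x$ is
\[
c^\top\Bigl(sI-\sum_jA_je^{-h_js}\Bigr)^{-1}\Bigl(x(0)+\sum_jA_j\int_0^{h_j}\psi(t-h_j)e^{-st}\,dt\Bigr).
\]
The integrals are finite sums of terms $e^{-gs}U(s)$ with $g\ge0$ and $U$ strictly proper. Clearing a real common denominator gives the form \eqref{eq:gen} with $D_n=1$. The integrals are also entire, so every pole is a zero of the determinant, and (A1) holds.
\end{proof}

\section{Examples}
The first example shows that Lemma \ref{lem:sep} is an arithmetic fact. The second shows what dropping the other assumptions would involve.

\subsection{Example no.1}
Take the first-order plant with PID controller treated in \cite{Mar}:
\[
R(s)=\frac{k_ds^2+ks+k_i}{s(1+t_ps)},\qquad k_i\neq0,\quad |k_d|<t_p .
\]
For algebraic parameters this loop is admissible once any common factor is cancelled, so Theorem \ref{th:loop} applies. If $t_p$ is rational, the whole of Theorem \ref{th:generic} applies too.

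For transcendental gains the separation of the roots can fail. Let $\theta=1$, $t_p=1/2$, $P=s+s^2/2$ and
\[
Q(s)=e^{-1}\bigl(P(s)+1+\pi^{-2}(s+1)^2\bigr),
\]
that is, $k_d\approx0.221$, $k\approx0.442$ and $k_i\approx0.405$. At $s=-1$ we have $P=-1/2$ and $Qe^{-s}=1/2$. At $s=-1\pm i\pi$ we have $Qe^{-s}=-P$. So $\Delta$ has a real zero and a complex pair on one vertical line. Under Schanuel's conjecture, no admissible algebraic tuning of this plant has such a coincidence.

\subsection{Example no.2}
Let $f$ be a non-constant real solution of a linear ordinary differential equation with constant coefficients and algebraic data. Let $F$ be its transform and $\varepsilon>0$ a small rational number.

For $\theta=0$, the admissible loop $R=\varepsilon sF/(1-\varepsilon sF)$ has the response $y=\varepsilon f$. Extending Theorem \ref{th:loop} to $\theta=0$, or dropping (A1) from Theorem \ref{th:gen}, would therefore decide the full Continuous Skolem Problem under Schanuel's conjecture, with the Diophantine consequences found in \cite{COW1}.

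For $\theta>0$, the admissible loop $R=\varepsilon sF$ has $y(t)=\varepsilon f(t-\theta)$ on $[\theta,2\theta)$. An unconditional version of Theorem \ref{th:loop} would therefore decide the bounded problem, which was posed in \cite{Bell} and is, to our knowledge, still open.

Finally, let $(w_n)$ be a rational linear recurrence sequence, and put $v(t)=\varepsilon^nw_n$ on $[n,n+1)$. This signal has the form \eqref{eq:gen} and satisfies (A1) and (A3). Dropping (A2) would thus cover the Positivity Problem for all linear recurrences, which meets Diophantine obstacles from order 6 onwards \cite{OW}.

\section{Conclusion}
Under Schanuel's conjecture, the method of steps and a finite computation on the poles form a complete test of overshoot, settling and monotonicity for admissible loops of any order with a positive algebraic delay. For delays outside a countable set and rational open-loop poles, the test is complete unconditionally. We obtain no bound on its running time. The test applies to a given tuning: we do not decide whether some real gains meet a specification.

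\appendix
\section{Zeros of exponential polynomials}
This Appendix adapts the factorization method of \cite{COW1} to coefficients in $\mathbb E$, which the method of steps produces. Related consequences of Schanuel's conjecture are discussed in \cite{FR}.

Let $\mathcal E$ be the ring of finite sums $\sum cs^ke^{\beta s+\gamma}$ with $c,\beta,\gamma\in\A$. Given finitely many of its elements, choose a basis $\beta_1,\dots,\beta_d$ of the group generated by their exponents $\beta$ and the conjugates. Choose $\gamma_1,\dots,\gamma_l$ likewise. Each given element can be written
\[
f(s)=F(s,e^{\beta_1s},\dots,e^{\beta_ds},e^{\gamma_1},\dots,e^{\gamma_l}),\qquad F\in\A[S,Z^{\pm1},X^{\pm1}].
\]
The Lindemann--Weierstrass theorem says that exponentials of distinct algebraic numbers are linearly independent over $\A$. It shows that $F$ is unique and that equality in $\mathbb E$ is decidable. Hence the multiplicity of $f\neq0$ at an algebraic point is computable. Divisibility always refers to the ring $\A[S,Z^{\pm1},X^{\pm1}]$, which has unique and computable factorization.

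\begin{lemma}\label{lem:coprime}
Assume Schanuel's conjecture. Coprime elements have no common transcendental zero. The transcendental zeros of a square-free element are simple.
\end{lemma}

\begin{proof}
If $s_0\notin\A$, the $d+l$ numbers $\beta_is_0$, $\gamma_j$ are linearly independent over $\Q$. So the point $(s_0,e^{\beta s_0},e^\gamma)$ has transcendence degree at least $d+l$. The common zeros of two coprime polynomials in $d+l+1$ variables form a variety of dimension at most $d+l-1$. This proves the first claim.

It follows that a multiple transcendental zero of a square-free element is a multiple zero of one irreducible factor $f$. By the first claim $f$ divides $f'$. Then $f'/f$ is entire, which is impossible if $f$ has a zero.
\end{proof}

\begin{lemma}\label{lem:iso}
Assume Schanuel's conjecture. Let $f\in\mathcal E\setminus\{0\}$ be real on $\mathbb R$, and let $I$ be a compact interval with algebraic endpoints. One can isolate the zeros of $f$ in $I$ to any accuracy, and compute their multiplicities and the signs of $f$ on the rest of $I$.
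\end{lemma}

\begin{proof}
Consider open discs with rational radius and rational real centre, with $f\neq0$ on the boundary. Count zeros with multiplicity. Call such a disc \emph{certified} if one of the following holds:
\begin{itemize}
\item[-] $f$ has no zero in it;
\item[-] the square-free part of $f$ has exactly one zero in it;
\item[-] it contains an algebraic point whose multiplicity equals the number of zeros of $f$ in it.
\end{itemize}
The certified discs can be enumerated, using the argument principle and a list of $\A$. Each contains at most one distinct zero, which is real by symmetry. By Lemma \ref{lem:coprime}, every real point lies in arbitrarily small certified discs.

Test the endpoints of $I$ exactly. Then search for a finite cover of $I$ by certified discs, below a prescribed radius, with two properties. The discs containing a zero are pairwise disjoint. Each of them either has its real diameter inside $I$ or contains an endpoint where $f$ vanishes. Such a cover exists by compactness, so the search stops. The argument principle gives the multiplicities, and evaluation gives the signs.
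\end{proof}

\section{Estimates in a right half-plane}
We use the notation of \eqref{eq:gen}. Nothing here depends on Schanuel's conjecture, and the computations need only approximations of the data. Put
\[
\T_\sigma=\{z:|z_i|=e^{-\tau_i\sigma},\ 1\le i\le d\},\qquad \Sigma=\{\sigma\in\mathbb R: D_n\text{ has a zero on }\T_\sigma\}.
\]
We have $D_n(z)=1+\sum_{j\geq1}a_jz^{m_j}$ with $m_j\cdot\tau=h_j>0$. So $\Sigma$ is closed and bounded above. The first lemma is classical; compare \cite{AH}.

\begin{lemma}\label{lem:chain}
If $\sigma\in\Sigma$, then each of $D(s)$ and $D_n(e^{-\tau s})$ has a sequence of zeros with real parts tending to $\sigma$ and imaginary parts tending to $+\infty$. In particular $\sigma_e=\max\Sigma$, with $\max\emptyset=-\infty$.
\end{lemma}

\begin{proof}
Let $D_n(ue^{-\tau\sigma})=0$, where $|u_i|=1$ and the product is componentwise. By Kronecker's theorem there are $\omega_k\to+\infty$ with $e^{-i\tau\omega_k}\to u$. Both $D(s+i\omega_k)/(s+i\omega_k)^n$ and $D_n(e^{-\tau(s+i\omega_k)})$ converge locally uniformly to $D_n(ue^{-\tau s})$. This function vanishes at $\sigma$ and tends to $1$ as $s\to+\infty$. Hurwitz's theorem gives the zeros. Conversely, the real part of every zero of $D_n(e^{-\tau s})$ lies in $\Sigma$.
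\end{proof}

\begin{lemma}\label{lem:tail}
There is a procedure which, given a rational $a$, stops exactly when $a>\sigma_e$. It then returns $r$ such that $D(s)\neq0$ for $\re s\geq a$, $|s|\geq r$. If also $D\neq0$ on $\re s=a$, one can compute $K$ such that
\[
\Bigl|v(t)-\sum_{\re\lambda>a}\operatorname*{Res}_{s=\lambda}V(s)e^{st}\Bigr|\leq Ke^{at}\qquad(t\geq0).
\]
\end{lemma}

\begin{proof}
Choose $b>a$ with $\sum|a_j|e^{-h_jb}\leq1/2$. The minimum of $|D_n|$ on the compact set $\bigcup_{a\leq\sigma\leq b}\T_\sigma$ can be approximated to any accuracy, and it is positive exactly when $a>\sigma_e$. In that case we get a positive lower bound for $|D_n|$ on all $\T_\sigma$ with $\sigma\geq a$. All $D_k$ and $N_k$ have computable upper bounds there, since the delays are nonnegative.

Put $M=N_{n-1}/D_n$ and $V_0(s)=M(e^{-\tau s})/(s-a+1)$. The function $V_0$ is holomorphic in $\re s\geq a$. The bounds just obtained give $r$, and a constant $K_1$ with
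\begin{equation}\label{eq:decay}
|V(s)-V_0(s)|\leq K_1|s|^{-2}\qquad(\re s\geq a,\ |s|\geq r).
\end{equation}

By Cauchy's theorem, the Laurent coefficients $c_m$ of $M$ on $\T_\sigma$ do not depend on $\sigma\geq a$. On $\T_b$ they come from a geometric series. So the numbers $m\cdot\tau$ with $c_m\neq0$ are nonnegative and form a locally finite set. The function $\widetilde M=\prod_i\bigl(1+(z_i\partial/\partial z_i)^2\bigr)M$ has the coefficients $c_m\prod_i(1+m_i^2)$. Since $\sum_{k\in\mathbb Z}(1+k^2)^{-1}<4$,
\[
\sum_m|c_m|e^{-a\,m\cdot\tau}\leq K_0:=4^d\max_{\T_a}|\widetilde M|.
\]
Hence $V_0$ is the transform of $v_0(t)=\sum_{m\cdot\tau\leq t}c_me^{(a-1)(t-m\cdot\tau)}$, and $|v_0(t)|\leq K_0e^{at}$.

By \eqref{eq:decay}, the inversion integral of $V-V_0$ converges absolutely. It equals $v-v_0$ almost everywhere, and so for every $t\geq0$ by right continuity. Moving the line of integration to $\re s=a$ collects the residues. The remaining integral is at most $e^{at}(2\pi)^{-1}\int|V-V_0|(a+i\omega)\,d\omega$ in modulus. A bound for this integral is computable from \eqref{eq:decay} and evaluation on a compact segment.
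\end{proof}

\section{Delays outside a countable set}
Let $C$ be the field of exponentially algebraic numbers. These are the coordinates of nonsingular complex solutions of square systems of exponential-polynomial equations with integer coefficients. The field $C$ is countable, algebraically closed, and closed under exponentiation and conjugation. Kirby \cite[Theorem 1.2]{Kir} deduced the following from Ax's theorem \cite{Ax}. If $k\ge1$ and $x_1,\dots,x_k$ are linearly independent over $\Q$ modulo $C$, then
\begin{equation}\label{eq:ax}
\operatorname{trdeg}_C C(x_1,\dots,x_k,e^{x_1},\dots,e^{x_k})\geq k+1 .
\end{equation}
Jones and Servi \cite{JS} earlier used a generic parameter in place of Schanuel's conjecture to prove decidability.

\begin{proof}[Proof of Theorem \ref{th:generic}]
Take $P$ monic. Here $d=1$ and $\tau=\theta$. For $v=y-c$ we have $D=s\Delta$ and $N=Qe^{-\theta s}-c\Delta$. For $v=y'$ we have $D=\Delta$ and $N=Qe^{-\theta s}$.

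\emph{The zeros.} Let $\lambda\neq0$ be a zero of $\Delta$. Then $P(\lambda)Q(\lambda)\neq0$ and $e^{\theta\lambda}=-R(\lambda)$. In particular $N(\lambda)\neq0$. If $\theta\lambda\in C$, then $R(\lambda)\in C$, so $\lambda\in C$ and $\theta\in C$, which is excluded. Thus $\theta\lambda\notin C$. Both $\theta\lambda$ and $e^{\theta\lambda}$ lie in $C(\theta,\lambda)$, so \eqref{eq:ax} gives
\begin{equation}\label{eq:ind}
\theta\text{ and }\lambda\text{ are algebraically independent over }C.
\end{equation}
A multiple zero would satisfy $\theta=R'(\lambda)/R(\lambda)$, so $\lambda$ is simple. The Taylor coefficients of $N$ and $D$ at $0$ lie in $\A[\theta]$, so their orders there are computable. The real zeros of $D$ can therefore be isolated by discs as in Lemma \ref{lem:iso}. Step 3 goes through, with $\Lambda$ the set of real zeros.

\emph{Separation.} Let $\sigma$ be a real zero of $D$. If $\sigma=\sigma_e$, then $\sigma\neq0$ and $R(\sigma)=-|\rho|$, so $\sigma$ is algebraic, contrary to \eqref{eq:ind}. Hence $e^{2\theta\sigma}\neq\rho^2$. Suppose that $\sigma\pm w$ are zeros, with $w\neq0$ purely imaginary. Then
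\[
R(\sigma+w)R(\sigma-w)=e^{2\theta\sigma}.
\]
The right side is $1$ if $\sigma=0$, and $R(\sigma)^2$ otherwise. The left side, as a rational function of $w$, equals $\rho^2$ at infinity. So the equation is non-trivial, and $w$ is algebraic over $\A(\sigma)$. For $\sigma=0$ this contradicts \eqref{eq:ind}.

For $\sigma\neq0$, the numbers $\theta\sigma$ and $\theta w$ are algebraic over $C(\theta,\sigma)$. So are their exponentials $-R(\sigma)$ and $R(\sigma+w)/R(\sigma)$. By \eqref{eq:ax}, $n_1\theta\sigma+n_2\theta w\in C$ for some integers not both zero. Adding the conjugate gives $2n_1\theta\sigma\in C$, so $n_1=0$ and $\theta w\in C$. Then $\theta$ is algebraic over $C(\sigma)$, again contrary to \eqref{eq:ind}.

Thus $\sigma\ne\sigma_e$ and no non-real zero has real part $\sigma$. Steps 4 and 5 now solve (b).

\emph{Bounded intervals.} Suppose the roots of $P$ are rational, and let $1/\beta$ be a common denominator. By \eqref{eq:steps}, on each interval $[j\theta,(j+1)\theta)$ we have
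\[
v(t)=F(t,e^{\beta t},\theta,e^{\beta\theta})
\]
with a computable $F\in\A[S,Z^{\pm1},\Theta,X^{\pm1}]$. By \eqref{eq:ax}, $\theta$ and $e^{q\theta}$ are algebraically independent over $C\supset\mathbb E$ for every rational $q\neq0$. So $F$ is unique, and multiplicities at points of $\A+\Q\theta$ are computable. Real points of this set can be compared exactly, since $\theta$ is transcendental.

Let $t_0\notin\A+\Q\theta$. We claim that $(t_0,e^{\beta t_0},\theta,e^{\beta\theta})$ has transcendence degree at least $3$. If $t_0$ and $\theta$ are linearly independent modulo $C$, this follows from \eqref{eq:ax}. Otherwise $t_0-q\theta\in C\setminus\A$ for some rational $q$. This number, $\theta$ and $e^{\beta\theta}$ are then algebraically independent, which proves the claim.

The claim replaces the only use of Schanuel's conjecture in Appendix A. Lemmas \ref{lem:coprime} and \ref{lem:iso} therefore hold for this ring with the same proofs, with the points of $\A+\Q\theta$ in the role of the algebraic points. This solves (a). Monotonicity is decided as in the proof of Theorem \ref{th:loop}.
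\end{proof}

\end{document}
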